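# A Short Proof of Johnson's Criterion for the Nearest Point of a Polytope

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Gilbert–Johnson–Keerthi distance algorithm finds the point of a small polytope nearest the origin by testing the signs of recursively defined numbers. The theorem which justifies this test is proved here without matrices or determinants. A single induction, based on the "base times height" rule for volumes, identifies each number as a squared volume multiplied by a barycentric coordinate. The proof holds in every dimension and for every finite point set, affinely dependent sets included. Short versions of the standard proofs of convergence, and of finite termination for polytopes whose support points are drawn from a fixed finite set, complete the theory in exact arithmetic.**

## I. Introduction

The distance between two compact convex sets equals the distance from the origin to their Minkowski difference. The algorithm of Gilbert, Johnson, and Keerthi [10] computes it by solving a succession of small problems, each of which asks for the point nearest the origin in the convex hull of a few points. These are solved by a recursion and a sign test due to Johnson. The correctness of that test, Theorem 3 of [10], is the subject of this paper. We regard it as the main theorem of [10], since the other two theorems there, on descent and on finite termination, follow the earlier work of Gilbert [9], Barr [1], and Wolfe [14].

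The proof in [10] is a calculation with determinants. The normal equations for projection onto an affine hull are solved by Cramer's rule, and the cofactors are checked to be independent of the order of the points. The determinant of the system is then reduced to a Gram determinant, and the recursion is recovered by expanding a cofactor of a bordered matrix. Van den Bergen [13] retains the determinant formulation. Geometric accounts in two and three dimensions, based on Voronoi regions, are given by Cameron [2], Catto [3], Ericson [6], and Linahan [11], while Montanari, Petrinic, and Barbieri [12] replace the recursion by a different procedure using signed volumes. For Johnson's recursion in arbitrary dimension, the determinant argument is the only earlier proof known to us.

Our proof replaces all of the determinant calculations by one observation. When a vertex is deleted, the foot of the perpendicular from the origin moves parallel to the altitude from that vertex, by the altitude times the barycentric coordinate of the vertex. Substituted into the recursion, this gives a closed form for every number which the recursion produces. No division occurs, so the induction needs no separate case for degenerate simplices.

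The ingredients are classical. The observation is an instance of projecting in stages (see [5, Fact 4.3]) and is a geometric form of the partial regression identity of Frisch and Waugh [8]. Clickard and Minemyer [4, Sec. 6] combine the base times height rule with Lagrange multipliers and cofactors to find the barycentric coordinates of the foot of an altitude. The closed form itself is implicit in the determinants of [10], and our passage from it to the sign test uses the same optimality condition as [10] and [14]. The contribution here is the direct induction.

Section II collects the elementary facts which are needed, with their proofs. Section III treats the outer iteration; it is included for completeness and is not used in the proof of the main theorem. That theorem is stated in Section IV, illustrated in Section V, and proved in Appendix II. Theorems are numbered as in [10]. A reader interested only in the new argument needs Sections II and IV and Appendix II.

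## II. Preliminaries

We work in $R^m$ with inner product $x\cdot y$ and norm $|x|$, and write co and aff for the convex and affine hulls. Let $Y=\{y_i : i\in I\}$ be a nonempty finite family of points, not necessarily distinct. For nonempty $S\subset I$, put $Y_S=\{y_i: i\in S\}$.

A nonempty closed convex set $X$ contains a point of least norm, denoted by $\nu(X)$. For $x,z\in X$,

$$|x+t(z-x)|^2=|x|^2-2t\,x\cdot(x-z)+t^2|z-x|^2. \tag{1}$$

If $x\cdot(x-z)>0$ for some $z$, a small $t>0$ gives a point of $X$ shorter than $x$. Otherwise, $t=1$ shows that every other point of $X$ is longer than $x$. Thus $\nu(X)$ is unique, and for $x\in X$,

$$x=\nu(X)\iff x\cdot(x-z)\le 0\ \text{ for all } z\in X. \tag{2}$$

The expression in (2) is affine in $z$. When $X=\operatorname{co}Y$, it is therefore enough to test $z\in Y$. When $X$ is affine, $z$ may be replaced by $2x-z$, so the inequality becomes an equality. Hence the point

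$$p_S=\nu(\operatorname{aff}Y_S)$$

is characterized among the points of $\operatorname{aff}Y_S$ by

$$p_S\cdot(p_S-y_i)=0,\qquad i\in S. \tag{3}$$

Call a vector *normal* to $Y_S$ if it is orthogonal to all differences of points of $Y_S$. Then (3) says that $p_S$ is the only point of $\operatorname{aff}Y_S$ which is normal to $Y_S$.

The object of the subalgorithm is to find a set $S$ and coefficients $\lambda^i$ such that

$$\nu(\operatorname{co}Y)=\sum_{i\in S}\lambda^i y_i,\qquad \sum_{i\in S}\lambda^i=1,\qquad \lambda^i>0,\qquad Y_S \text{ affinely independent}. \tag{4}$$

These exist by Carathéodory's argument. Write $\nu(\operatorname{co}Y)$ as a convex combination with as few terms as possible. If the points used satisfied a nontrivial relation $\sum\mu^iy_i=0$, $\sum\mu^i=0$, then replacing $\lambda^i$ by $\lambda^i-t\mu^i$, with $t=\min\{\lambda^i/\mu^i:\mu^i>0\}$, would remove a term.

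Whenever (4) holds,

$$\nu(\operatorname{co}Y)=p_S. \tag{5}$$

Indeed, for $x=\nu(\operatorname{co}Y)$ the numbers $x\cdot(x-y_i)$, $i\in S$, are nonpositive by (2), and their average with the positive weights $\lambda^i$ is zero. So they all vanish, and (3) gives $x=p_S$.

Finally, we need volumes. If $S$ has $r+1$ elements and $Y_S$ is affinely independent, let

$$G(S)=\big(r!\,\operatorname{vol}_r(\operatorname{co}Y_S)\big)^2>0,$$

so that $G(S)=1$ for a single point. If $Y_S$ is affinely dependent, let $G(S)=0$. For $j\notin S$, the base times height rule reads

$$G(S\cup\{j\})=G(S)\,h^2,\qquad h=\operatorname{dist}(y_j,\operatorname{aff}Y_S). \tag{6}$$

To verify it, note that $Y_{S\cup\{j\}}$ is dependent exactly when $Y_S$ is dependent or $h=0$, and then both sides vanish. Otherwise, the section of the simplex parallel to the base $\operatorname{co}Y_S$, at depth $th$ below $y_j$, is a copy of the base scaled by $t$. The volume of the simplex is thus that of the base times $\int_0^1t^rh\,dt=h/(r+1)$, which gives (6).

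## III. The Outer Algorithm

Let $K\subset R^m$ be nonempty, compact, and convex. Let $h_K(\eta)$ be the maximum of $z\cdot\eta$ over $z\in K$, and let $s_K(\eta)$ be a point attaining it. Progress toward $\nu(K)$ is measured by

$$g_K(x)=|x|^2+h_K(-x)=\max_{z\in K}\,x\cdot(x-z). \tag{7}$$

*Theorem 1:* The following hold for every $x\in K$: 1) when $g_K(x)>0$, the segment from $x$ to $s_K(-x)$ contains a point shorter than $x$; 2) $g_K(x)=0$ exactly when $x=\nu(K)$; 3) $|x-\nu(K)|^2\le g_K(x)$.

This is little more than (1) and (2); see Appendix I. The algorithm of [10] is as follows.

*Distance Algorithm:* Begin with $k=0$ and any nonempty $V_0\subset K$ having at most $m+1$ points.

1) Compute $\nu_k=\nu(\operatorname{co}V_k)$.
2) If $g_K(\nu_k)=0$, return $\nu_k$.
3) Choose any $\hat V_k\subset V_k$ with at most $m$ points and $\nu_k\in\operatorname{co}\hat V_k$. Put $V_{k+1}=\hat V_k\cup\{s_K(-\nu_k)\}$ and repeat with $k+1$ in place of $k$.

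The choice in step 3) is always possible. Take $Y_S$ from (4) with $Y=V_k$. It has at most $m+1$ points. If it had exactly $m+1$, its affine hull would be $R^m$, so (5) would give $\nu_k=0$ and the algorithm would already have stopped.

*Theorem 2:* The algorithm either returns $\nu(K)$ or produces a sequence converging to $\nu(K)$. If $K=\operatorname{co}Z$ for a finite set $Z$, and $s_K$ takes its values in $Z$, it returns $\nu(K)$ after finitely many iterations.

*Proof:* A returned point equals $\nu(K)$ by Theorem 1. If iteration $k$ does not stop, $\operatorname{co}V_{k+1}$ contains the segment from $\nu_k$ to $s_K(-\nu_k)$, and so $|\nu_{k+1}|<|\nu_k|$. No set $V_k$ can then occur twice. In the polytope case every $V_k$ is a subset of the finite set $Z\cup V_0$, so the algorithm stops.

For an infinite run on a general $K$, let $D$ be the diameter of $K$. Applying (1) to the same segment gives

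$$2t\,g_K(\nu_k)\le|\nu_k|^2-|\nu_{k+1}|^2+t^2D^2,\qquad 0<t\le1.$$

Since the decreasing sequence $|\nu_k|^2$ converges, $\limsup g_K(\nu_k)\le tD^2/2$ for all such $t$. Thus $g_K(\nu_k)\to0$, and part 3) of Theorem 1 gives $\nu_k\to\nu(K)$. ∎

Both halves of this argument are standard; compare [10], [14] for the first and [7], [9] for the second.

## IV. The Distance Subalgorithm

Steps 1) and 3) are both accomplished by finding a representation (4) for $Y=V_k$. Johnson's procedure uses numbers $\Delta_i(S)$, $i\in S$, defined for successively larger sets by

$$\begin{aligned}
\Delta_i(\{i\})&=1,\\
\Delta_j(S\cup\{j\})&=\sum_{i\in S}\Delta_i(S)\;y_i\cdot(y_a-y_j),\qquad j\notin S,\\
\Delta(S)&=\sum_{i\in S}\Delta_i(S).
\end{aligned}\tag{8}$$

Here $a$ is an element of $S$, chosen arbitrarily for each pair $(S,j)$.

*Theorem 3:* Let $Y=\{y_i:i\in I\}$ be any nonempty finite family in $R^m$. The numbers (8) do not depend on the choices of $a$. A nonempty set $S\subset I$ admits a representation (4) if and only if

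1) $\Delta(S)>0$;
2) $\Delta_i(S)>0$ for all $i\in S$;
3) $\Delta_j(S\cup\{j\})\le0$ for all $j\in I\setminus S$.

In that case the coefficients in (4) are

$$\lambda^i=\Delta_i(S)/\Delta(S). \tag{9}$$

Appendix II contains the proof. It shows that $\Delta(S)=G(S)$, and that $\Delta_i(S)$ is $G(S)$ times the $i$th barycentric coordinate of $p_S$.

*Distance Subalgorithm:* Examine the nonempty subsets $S$ of $I$ in any order. At the first one satisfying 1)–3), return $Y_S$ and the point $\sum_{i\in S}\lambda^iy_i$ given by (9).

A representation (4) exists, so in exact arithmetic the search succeeds and the point returned is $\nu(\operatorname{co}Y)$. If the outer algorithm continues, $Y_S$ serves as $\hat V_k$.

## V. An Example

Take $y_1=(-1,1)$, $y_2=(2,1)$, $y_3=(0,3)$, and $S=\{1,2\}$. The recursion gives

$$\Delta_1(S)=6,\qquad\Delta_2(S)=3,\qquad\Delta_3(I)=-18.$$

Thus $S$ passes the test, and $\nu(\operatorname{co}Y)=p_S=(0,1)$.

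These numbers can also be read from the geometry. The base has length $3$, and $\Delta(S)=9$. The altitude to $y_3$ is the vector $n=(0,2)$, so $G(I)=9\cdot4=36$. The point $p_I=0$ has barycentric coordinates $(\lambda^1,\lambda^2,\lambda^3)=(1,\tfrac12,-\tfrac12)$. Hence $p_I-\lambda^3n=p_S$ and $G(I)\lambda^3=-18=\Delta_3(I)$. These two equalities make up the induction step in Appendix II.

If $y_3$ is moved to $(1,1)$, the triangle collapses and every $\Delta_i(I)$ vanishes. Both $\{1,2\}$ and $\{1,3\}$ then pass the test, and each represents the nearest point $(0,1)$.

## VI. Conclusion

Johnson's recursion is the base times height rule with each side multiplied by a barycentric coordinate. This one fact shows that the choice of $a$ is immaterial, that $\Delta(S)$ detects affine independence, and that the sign test is the usual optimality condition for a nearest point. It holds with no restriction on the dimension or on the position of the points. Roundoff errors, which are discussed in [10], [12], and [13], have not been considered.

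## Appendix I
### Proof of Theorem 1

The maximum in (7) is attained at $z=s_K(-x)$, so part 1) is (1) with this $z$ and a small $t>0$. Taking $z=x$ in (7) shows $g_K(x)\ge0$, so part 2) is (2). For part 3), write $\nu=\nu(K)$. Then (7) and (2) give

$$|x-\nu|^2=x\cdot(x-\nu)+\nu\cdot(\nu-x)\le g_K(x).\qquad∎$$

## Appendix II
### Proof of Theorem 3

Fix any choices of $a$ in (8).

*Lemma 1:* Let $T\subset I$ be nonempty, and write $p_T=\sum_{i\in T}\lambda^iy_i$ in any way with $\sum_{i\in T}\lambda^i=1$. Then

$$\Delta_j(T)=G(T)\,\lambda^j,\qquad j\in T. \tag{10}$$

In particular,

$$\Delta(T)=G(T),\qquad\sum_{i\in T}\Delta_i(T)\,y_i=G(T)\,p_T. \tag{11}$$

*Proof:* We use induction on the size of $T$. For a single point, both sides of (10) equal $1$. Otherwise fix $j\in T$ and put $S=T\setminus\{j\}$. Drop the perpendicular from $y_j$ to $\operatorname{aff}Y_S$, so that $y_j=f+n$ with $f\in\operatorname{aff}Y_S$ and $n$ normal to $Y_S$. The point

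$$p_T-\lambda^jn=\sum_{i\in S}\lambda^iy_i+\lambda^jf$$

is normal to $Y_S$, as the left side shows, and lies in $\operatorname{aff}Y_S$, as the right side shows. It is therefore $p_S$. Also $p_T\cdot(y_a-y_j)=0$ and $n\cdot(y_j-y_a)=|n|^2$. By (8), then (11) for $S$, and finally (6),

$$\Delta_j(T)=G(S)\,(p_T-\lambda^jn)\cdot(y_a-y_j)=G(S)\,|n|^2\lambda^j=G(T)\,\lambda^j.\qquad∎$$

The right side of (10) does not involve the choices of $a$, which proves the first assertion of the theorem.

Since $\Delta(S)=G(S)$, condition 1) means that $Y_S$ is affinely independent. This is also required by (4), so we may assume it. By (10), the barycentric coordinates of $p_S$ are then the numbers (9), and condition 2) means that they are positive. By (8), (11), and (3),

$$\Delta_j(S\cup\{j\})=G(S)\,p_S\cdot(p_S-y_j),\qquad j\notin S.$$

Together with (3), this shows that condition 3) is equivalent to

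$$p_S\cdot(p_S-y_j)\le0,\qquad j\in I. \tag{12}$$

If 2) and 3) hold, then $p_S\in\operatorname{co}Y$, and (12) and (2) give $p_S=\nu(\operatorname{co}Y)$. This is (4) with the coefficients (9). Conversely, if (4) holds, then $\nu(\operatorname{co}Y)=p_S$ by (5). The coefficients in (4) are thus the barycentric coordinates of $p_S$, which gives (9) and condition 2). Finally, (2) gives (12), which is condition 3). ∎
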